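# Mesh independent convergence of the monotone multigrid V-cycle with enough post-smoothing for model obstacle problems with regular free boundary

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Multigrid methods solve linear elliptic equations at a rate that depends neither on the mesh size $h$ nor on the number of levels $J$. For obstacle problems, the coarse corrections must also respect the constraint. The monotone multigrid method [13, 11] and Tai's constraint decomposition method [17, 18] both ensure this by taking local minima of the distance to the obstacle. Computations often show rates that hardly depend on the mesh [18, 5], but the theory does not explain them. The bound in [18] is $1-c/J^2$ in two dimensions and $1-ch/J$ in three.

We show that regularity of the free boundary gives a mesh independent rate. We consider the obstacle problem for the Laplacian on uniform grids in a cube of any dimension $d\ge2$. The load is Lipschitz and nondegenerate on the contact set, and there is no contact on the boundary of the cube. The method is the standard monotone V-cycle with $\nu$ red-black projected Gauss–Seidel post-smoothing sweeps and no pre-smoothing. Suppose that the free boundary has no singular points and that $\nu$ is large enough, independently of $h$. We prove that, on all sufficiently fine meshes, *every cycle halves the error in a Hölder norm, from every feasible initial guess*. The discrete problem need not be strictly complementary. For the variable V-cycle, the required $\nu$ does not even depend on the shape of the contact set. For constant load and $d\le4$, the result applies to almost every height of the boundary data, by a theorem of Figalli, Ros-Oton and Serra [8]. We also show that one singular point can destroy the V-cycle estimate, and that the original constraint decomposition can be slow for regular problems. We do not compute the threshold for $\nu$, and we do not treat unstructured meshes.

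The earlier estimates known to us for this cycle all depend on the mesh. Those of Kornhuber [11] are asymptotic, see also [10]. The global estimates of Badea [1] deteriorate like a power of $J$ for $d=2$ and like a power of $h$ for $d=3$. Park [14] has recently obtained sharp mesh dependent bounds for the energy reduction in one step, taken over all data and all iterates. We therefore change the norm and use properties of the solution. Maximum norm analysis of linear multigrid can be found in [16]. A quite different, randomized solver of nearly linear cost is given in [7].

**2. The algorithm and its convergence rate.** Let $\Omega=(0,1)^d$, $h_j=2^{-j}$ and $h=h_J$. Divide each cube of the lattice $h_j\mathbb Z^d$ into the $d!$ simplices that share its diagonal in the direction $(1,\dots,1)$. This gives nested triangulations $\mathcal T_j$. Let $\mathcal N_j$ be the set of nodes in $\Omega$, let $\phi_j^x$ be the piecewise linear nodal basis functions, and put $\mathcal M_j=\operatorname{span}\{\phi_j^x:x\in\mathcal N_j\}$. Thus $\mathcal M_0=\{0\}$. Nodal interpolation is denoted by $I_j$. We write $a(v,w)=\int_\Omega\nabla v\cdot\nabla w$ and $|v|_1^2=a(v,v)$. If $v$ is piecewise linear on $\mathcal T_j$, then $a(v,\phi_j^x)=-h_j^d\Delta_{h_j}v(x)$, where $\Delta_{h_j}$ is the $(2d+1)$-point Laplacian.

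Given $g$ with $|g|\le1$ and boundary data $b\ge0$, consider
$$\min_{v\in K}F(v),\qquad F(v)=\tfrac12a(v,v)+\int_\Omega gv. \tag{2.1}$$
Here $K$ consists of the continuous piecewise linear functions $v\ge0$ on $\mathcal T_J$ that equal $b$ at the boundary nodes. Let $u^*$ be the solution, and put
$$\lambda_j(x)=h_j^{-d}\langle F'(u^*),\phi_j^x\rangle,\qquad g_h(x)=h^{-d}\int_\Omega g\phi_J^x .$$
Then $\lambda:=\lambda_J=g_h-\Delta_hu^*$, and $\lambda_j(x)$ is a weighted mean of $\lambda$ over the fine nodes where $\phi_j^x>0$. Since $\Delta_hu^*\ge0$ wherever $u^*=0$, we have
$$0\le\lambda\le1,\qquad\lambda u^*=0,\qquad|\Delta_hu^*|\le1\qquad\text{on }\mathcal N_J. \tag{2.2}$$

For $v\in K$, the nonlinear interpolant $I_j^\ominus v\in\mathcal M_j$ is defined, as in [13, 18], by
$$(I_j^\ominus v)(x)=\min\{v(x'):x'\in\mathcal N_J,\ \phi_j^x(x')>0\},\qquad x\in\mathcal N_j .$$
(In [18] the minimum is taken over the closed support.) These functions satisfy $0=I_0^\ominus v\le I_1^\ominus v\le\dots\le I_J^\ominus v\le v$. On level $j$, call the lattice point $h_j\xi$ black if $\xi_1+\dots+\xi_d$ is even, and red otherwise. From $u\in K$, a new iterate $w\in K$ is computed as follows.

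**Algorithm 1.** *Set $z=0$. For $j=1,2,\dots,J$, make $\nu_j$ sweeps over $\mathcal N_j$, each visiting the red nodes first. At the node $x$, replace $z$ by $z+t\phi_j^x$, where $t$ minimizes*
$$F(u+z+t\phi_j^x)\quad\text{subject to}\quad z(x)+t\ge-(I_j^\ominus u)(x).$$
*Set $w=u+z$.*

We call this the *V-cycle* if $\nu_j=\nu$, and the *variable V-cycle* [2] if $\nu_j=2^{J-j}\nu$. Residuals and minima are restricted recursively, so both cost $O(\nu N)$ operations, where $N=\#\mathcal N_J$. Algorithm 1 is the standard monotone multigrid method [13, 10] without pre-smoothing. In the constraint decomposition of [18], level $j$ may lower $u$ only by its own share $I_j^\ominus u-I_{j-1}^\ominus u$. Here it may also use what the coarser levels have left over, as in the up-smoothing of [5].

For $x\in\mathcal N_J$, put
$$\varrho(x)=\min\{\sqrt{u^*(x)},\ \operatorname{dist}(x,\partial\Omega)\}.$$
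We measure the thickness of the contact set by two constants $\gamma,r_0\in(0,1]$. All balls are open.

**(T)** *If $x\in\mathcal N_J$ and $\max\{h,\varrho(x)\}\le r\le r_0$, then there is a ball $B\subset B(x,r/\gamma)$ of radius $r$ such that $\lambda\ge\gamma$ on $B\cap\mathcal N_J$.*

The ball may lie outside $\Omega$. Errors are measured by $[v]_\alpha=\sup_{x\ne x'}|v(x)-v(x')|/|x-x'|^\alpha$. This is a norm on $\mathcal M_J$, and $\|v\|_\infty\le[v]_\alpha$ there.

**Theorem 2.1.** *There are $\alpha\in(0,1)$, $C$ and $\nu_0$, depending only on $d$ and $\gamma$, with the following property. If (T) holds with $r_0\ge Ch$, and if $\nu\ge\nu_0$, then both cycles satisfy*
$$[w-u^*]_\alpha\le Cr_0^{-\alpha}\nu^{-\alpha/4}[u-u^*]_\alpha\qquad\forall u\in K. \tag{2.3}$$
*For the variable V-cycle, the factor $r_0^{-\alpha}$ can be omitted if $\sqrt\nu\,h\le r_0^7$.*

The sweeps on level $j$ act over a length $\ell=\sqrt{\nu_j}h_j$, whereas the local minima disturb the problem only by the oscillation of the error over the shorter length $h_j$. On coarse levels, thickness forces the error to be small near the contact set. On fine levels, the bounded multiplier moves it by at most $\ell^2$. In both cases we shall compare the sweeps with those for the Laplace equation. In the rest of this section, $C$ and $c$ denote positive constants depending only on $d$, $\gamma$ and $\alpha$.

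**2.1. Some estimates on the lattice.** Let $p_i$ be the law of the simple random walk on $\mathbb Z^d$ after $i$ steps. We use three classical facts. The first two are forms of the local limit theorem [12, Ch. 2]. The third combines the discrete Harnack inequality with the interior estimate for difference quotients, see [12, Ch. 6] and [3].

**(F1)** For each $R$ there is $c_R>0$ such that $p_i(\xi)\ge c_Ri^{-d/2}$ whenever $i$ is large, $|\xi|\le R\sqrt i$, and $i+\xi_1+\dots+\xi_d$ is even.

**(F2)** If $\xi_1+\dots+\xi_d$ is even, then $\|p_i(\cdot+\xi)-p_i\|_{\ell^1}\le C_d|\xi|(1+i)^{-1/2}$.

**(F3)** Let $x\in h\mathbb Z^d$. Suppose that $|\Delta_hv|\le\kappa$ at the lattice points of $B(x,R)$, and that $v\ge0$ at these points and their neighbours. Then
$$|v(x')-v(x)|\le C_d\frac{|x'-x|}{R}\big(v(x)+\kappa R^2\big)\qquad\text{for }x'\in B(x,R/2)\cap h\mathbb Z^d .$$

**Lemma 2.1.** *Let $M\ge0$ and $\Theta=\min\{u^*,M\varrho^\alpha\}$. Extend $\varrho$ and $\Theta$ by zero from $\mathcal N_J$ to $h\mathbb Z^d$. There is $L=L(d)\ge2$ such that*
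$$|\varrho(x)-\varrho(x')|\le L|x-x'|,\qquad|\Theta(x)-\Theta(x')|\le LM|x-x'|^\alpha .$$

*Proof.* Let $\varrho(x)>0$ and $t=|x-x'|/\varrho(x)$. If $t<1/2$, then (2.2) and (F3) with $R=\varrho(x)$ give $u^*(x')\ge(1-Lt)_+u^*(x)$. The distance to $\partial\Omega$ satisfies the same inequality, and hence so do $\varrho$ and $\Theta$. For these two functions the inequality is trivial when $t\ge1/2$. Thus $\varrho(x)-\varrho(x')\le Lt\varrho(x)$ and
$$\Theta(x)-\Theta(x')\le M\varrho(x)^\alpha\min\{1,Lt\}\le M(L|x-x'|)^\alpha .$$
If $\varrho(x)=0$, both differences are nonpositive. Now interchange $x$ and $x'$. ∎

**2.2. The error equation.** We divide the cycle into *stages* $k=1,\dots,\bar k$. Stage $k$ consists of $n_k$ sweeps on level $j=\min\{k,J\}$, and its length scale is $\ell_k=\sqrt{n_k}\,h_j$. For $k<J$ we take $n_k=\nu_k$.

The sweeps on the finest level form several stages. Let $n_*\ge d$ be the integer fixed in Lemma 2.3 below, and let $\nu\ge\nu_0:=8n_*$. Take the largest integer $s\ge1$ with $2\cdot4^sn_*\le\nu$. Put $n_{J+i}=4^{s-i}n_*$ for $1\le i\le s$, and give the other $n_J\ge\nu/2$ sweeps to stage $J$. Then $\bar k=J+s$ and
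$$n_k\ge n_*,\qquad2\le\ell_{k-1}/\ell_k\le6,\qquad\ell_{\bar k}=\sqrt{n_*}\,h. \tag{2.4}$$

Within a stage we write $n=n_k$, $\ell=\ell_k$ and $\tau=h_j^2/(2d)=\ell^2/(2dn)$. The simplices of $\mathcal T_j$ have diameter at most $\ell$. Let $P$ be the average over the $2d$ neighbours in $h_j\mathbb Z^d$. Let $S$ be the same average acting on functions on $\mathcal N_j$, with zero values elsewhere. Define
$$\Phi y=\max\{-I_j^\ominus u^*,\ Sy-\tau\lambda_j\}\quad\text{on }\mathcal N_j .$$
This map preserves order. By (2.2), $I_j^\ominus u^*=0$ wherever $\lambda_j>0$. Therefore
$$\Phi y\ge Sy\ \text{ where }\lambda_j=0,\qquad\Phi y\ge0\ \text{ where }\lambda_j>0,\qquad|\Phi y|\le S|y|. \tag{2.5}$$

Put $i(x)=2n-1$ at red points and $i(x)=2n$ at black points. Neighbours have opposite colours, so $n$ red-black sweeps with the update rule $\Phi$ produce the values $(\Phi^{i(x)}y)(x)$. Let $T_ky\in\mathcal M_j$ be the function with these nodal values. Define $H_ky$ in the same way with $S$ in place of $\Phi$. Thus $H_k$ is the smoother for the Laplace equation.

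Let $e=u-u^*$, and let $y_k$ be the function $I_je+z$ at the end of stage $k$. With $y_0=0$, the sequence ends at $y_{\bar k}=w-u^*$.

**Lemma 2.2.** *We have $\|y_k-T_ky_{k-1}\|_\infty\le\mu_k\ell_k^\alpha$, where $\mu_k=Cn_k^{-\alpha/4}[e]_\alpha$ for $k\le J$ and $\mu_k=0$ for $k>J$.*

*Proof.* Note that $a(\phi_j^x,\phi_j^x)=h_j^d/\tau$ and $\langle F'(u+z),\phi_j^x\rangle=a(e+z,\phi_j^x)+h_j^d\lambda_j(x)$. Hence Algorithm 1 updates $y=I_je+z$ by the rule
$$\tilde\Phi y=\max\{e-I_j^\ominus u,\ Sy-\tau\lambda_j-\sigma\},\qquad\sigma(x)=\tau h_j^{-d}a(e-I_je,\phi_j^x).$$
On level $J$ we have $\tilde\Phi=\Phi$, which settles the case $k>J$.

For $k\le J$, the stage starts from $y^0=y_{k-1}+(I_j-I_{j-1})e$. Each of the functions $y^0-y_{k-1}$, $e-I_je$ and $I_je-I_j^\ominus u+I_j^\ominus u^*$ is bounded by $Ch_j^\alpha[e]_\alpha$. The formula for $\sigma$ makes sense on the whole lattice. Put $\sigma^i=\sum_{s<i}P^s\sigma$ and $\hat y^i=\tilde\Phi^iy^0+\sigma^i$. Then
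$$\hat y^{i+1}=\max\{e-I_j^\ominus u+\sigma^{i+1},\ P\hat y^i-\tau\lambda_j\}\quad\text{on }\mathcal N_j,$$
and $\hat y^i=\sigma^i$ elsewhere. Induction on $i$ gives
$$\|\hat y^i-\Phi^iy_{k-1}\|_\infty\le Ch_j^\alpha[e]_\alpha+\max_{s\le i}\|\sigma^s\|_\infty .$$

It remains to bound $\sigma^i$. We have $\sigma^i(x)=\tau h_j^{-d}a(e-I_je,G)$, where $G$ is piecewise linear and $G(x+h_j\xi)=\sum_{s<i}p_s(\xi)$. Integrate by parts on each simplex. The jump of $\nabla G$ across a face is $h_j^{-1}$ times a sum of boundedly many nearby second differences. Hence
$$|\sigma^i(x)|\le C\|e-I_je\|_\infty\sum_{D,D'}\Big\|DD'\sum_{s<i}p_s\Big\|_{\ell^1},$$
where $D$ and $D'$ run over the unscaled forward differences along the axes.

With $E$ running over the $d$ unit shifts, we have $p_s+p_{s+1}=\frac1{2d}\sum_EE^{-1}(1+E)^2p_s$. If $D=E'-1$, then $(1+E)D=(EE'-1)+(E'-E)$. So (F2) gives $\|(1+E)Dp_s\|_{\ell^1}\le C(1+s)^{-1/2}$. Applying this to both factors of $p_s=p_{\lfloor s/2\rfloor}*p_{\lceil s/2\rceil}$, we get
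$$\|DD'(p_s+p_{s+1})\|_{\ell^1}\le C/(1+s).$$
Sum over even $s$. An unpaired last term has norm at most $4$. Thus $\|\sigma^i\|_\infty\le Ch_j^\alpha[e]_\alpha\log n$ for $i\le2n$. Finally, $h_j^\alpha\log n\le Cn^{-\alpha/4}\ell^\alpha$. ∎

**2.3. Decay near the contact set.** For a given stage and a point $x$, define a random lattice point $X(x)$ as follows. Choose a vertex $\hat x$ of a simplex of $\mathcal T_j$ containing $x$, with the barycentric coordinates of $x$ as probabilities. Then take $i(\hat x)$ steps of the simple random walk on $h_j\mathbb Z^d$. The point $X(x)$ is always black, and
$$\mathbf E|X(x)-x|\le\ell+\sqrt{2n}\,h_j\le3\ell. \tag{2.6}$$
Put $A=4L+2$.

**Lemma 2.3.** *There are $n_*\ge d$ and $\eta\in(0,1)$, depending only on $d$ and $\gamma$, such that the following holds in every stage.*

*a) Let $y\in\mathcal M_j$ and $m,\beta\ge0$. For either sign, the bound $\pm y\le m+\beta\varrho$ on $\mathcal N_J$ implies*
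$$\pm T_ky\le\pi m+\beta(\varrho+3L\ell)\quad\text{on }\mathcal N_J \tag{2.7}$$
*with $\pi=1$. Suppose in addition that $A\ell\le r_0$ and, for the upper sign, that $m\le\ell^2$. Then we may take $\pi=1-\eta$ wherever $\varrho\le(3L+2)\ell$.*

*b) If $|x-x'|\le A\ell$, then $X(x)$ and $X(x')$ can be coupled so that they agree with probability at least $\eta$.*

*Proof.* The bound with $\pi=1$ follows from order preservation, (2.5), (2.6) and Lemma 2.1.

For the improvement, put $\tilde S=(1-\lambda_j/(2dn))S$ and let $v,v'\ge0$. By (2.5), $\Phi(-v-v')\ge-\tilde Sv-Sv'$. If $v\le\ell^2$, then $\tau\lambda_j\ge\lambda_jSv/(2dn)$, so also $\Phi(v+v')\le\tilde Sv+Sv'$. In both cases, induction gives
$$\pm\Phi^iy\le m\tilde S^i1+\beta S^i\varrho .$$
By Lemma 2.1, it suffices to show that $\tilde S^{i(x)}1(x)\le1-\eta$ at all $x\in\mathcal N_j$ with $\varrho(x)\le A\ell$.

Take the ball $B$ given by (T) for $r=A\ell$, and let $B'$ be the concentric ball of radius $\ell$. Then $\lambda_j\ge\gamma$ on $B'\cap\mathcal N_j$. The number $\tilde S^i1(x)$ is the probability that a walk from $x$ survives $i$ steps, if it is killed outside $\Omega$ and is killed with probability $\lambda_j/(2dn)$ at each step inside. Let $V$ count the visits of the unkilled walk to $B'$ at times $0,\dots,2n-2$. If $n_*$ is large, then (F1), applied at the times from $n$ to $2n-2$, gives $\mathbf EV\ge cn$. Since $Z=\gamma V/(2dn)\le1$, the survival probability is at most
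$$\mathbf Ee^{-Z}\le1-\tfrac12\mathbf EZ\le1-\eta .$$

For b), (F1) shows that both laws give mass at least $cn^{-d/2}$ to each black point of $B(x,\ell)$. There are at least $cn^{d/2}$ such points. ∎

We now fix the exponent. Put $\theta=\eta/(6L+2)$. Let $\pi(t)=1-\eta$ for $t\le3L+2$ and $\pi(t)=1$ otherwise. Then
$$\pi(t)+\tfrac12\theta(t+3L)\le q(1+\theta t)\quad\forall t\ge0,\qquad q=\max\Big\{1-\frac\eta2,\ \frac{1+\theta(3L+1)}{1+\theta(3L+2)}\Big\}<1. \tag{2.8}$$
Choose $\alpha\in(0,1)$ with $6^\alpha q<1$, and put $C_*=(1-6^\alpha q)^{-1}$.

Assume $r_0\ge A\sqrt{n_*}\,h$, and let $k_0$ be the first stage with $A\ell_{k_0}\le r_0$. Since $\ell_1\ge1/2$, we have $k_0\ge2$. Put
$$M=\max\Big\{\max_k\mu_k,\ \ \ell_{k_0-1}^{-\alpha}\|y_{k_0-1}\|_\infty\Big\}. \tag{2.9}$$

**Lemma 2.4.** *For $k\ge k_0-1$ we have, on $\mathcal N_J$,*
$$\pm y_k\le C_*M\ell_k^\alpha(1+\theta\varrho/\ell_k), \tag{2.10}$$
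*where the upper sign requires $\ell_k^{2-\alpha}\ge6C_*M$. Moreover, with $C'=C'(d,\gamma)$,*
$$-y_k\le C'M(\varrho^\alpha+\ell_k^\alpha). \tag{2.11}$$

*Proof.* For $k=k_0-1$, (2.10) follows from (2.9). Suppose that it holds for $k-1$. By (2.4), we may apply Lemma 2.3 a) with $m=6^\alpha C_*M\ell_k^\alpha$ and $\beta=m\theta/(2\ell_k)$. The condition for the upper sign gives $m\le\ell_k^2$, and it also holds for all earlier stages. By (2.8) and Lemma 2.2,
$$\pm y_k\le(qm+M\ell_k^\alpha)(1+\theta\varrho/\ell_k).$$
This is (2.10).

Next let $k_0-1\le i\le k$. Start from (2.10) for $-y_i$, and apply Lemma 2.2 and (2.7) with $\pi=1$ in the stages $i+1,\dots,k$. The added terms form geometric series, so
$$-y_k\le CM\ell_i^\alpha(1+\varrho/\ell_i).$$
If $\varrho(x)\le\ell_{k_0-1}$, take the largest $i\le k$ with $\ell_i\ge\varrho(x)$. Then $i=k$ or $\ell_i\le6\varrho(x)$, and (2.11) follows at $x$. Otherwise we use $\|y_k\|_\infty\le CM\ell_{k_0-1}^\alpha$, which follows in the same way from (2.9) with $\beta=0$. ∎

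**2.4. Comparison with the linear smoother.** We can now remove the obstacle from the error equation.

**Lemma 2.5.** *For $k\ge k_0$ we have $\|y_k-H_ky_{k-1}\|_\infty\le CM\ell_k^\alpha$.*

*Proof.* Write $y=y_{k-1}$. By Lemma 2.2, it is enough to show that $|\Phi^iy-S^iy|\le\delta$ for $i\le2n$, where $\delta=CM\ell^\alpha$ with $C$ large.

We begin with the upper bound. Every function in the range of $T_{k-1}$ is at least $-u^*$, so $y\ge-u^*-M\ell_{k-1}^\alpha$. Together with (2.11), this gives
$$y\ge-\Theta-CM\ell^\alpha,\qquad\Theta=\min\{u^*,C'M\varrho^\alpha\}.$$
The Hölder bound of Lemma 2.1 shows that $S^i\Theta\le\Theta+CM\ell^\alpha$ and $\Theta\le I_j^\ominus u^*+CM\ell^\alpha$ on $\mathcal N_j$. Hence $S^iy+\delta\ge-I_j^\ominus u^*$ for all $i\le2n$. It follows that $\Phi(S^iy+\delta)\le S^{i+1}y+\delta$ for $i<2n$, and so $\Phi^iy\le S^iy+\delta$ by induction.

For the lower bound there are two cases. If $\ell^{2-\alpha}<6C_*M$, then $\lambda_j\le1$ gives
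$$\Phi^iy\ge S^iy-i\tau\ge S^iy-\ell^2\ge S^iy-\delta .$$
Otherwise (2.10) holds for $y$ with the upper sign. A node with $\lambda_j>0$ lies within distance $\ell$ of a fine node where $u^*=0$. At such a node $\varrho\le L\ell$, and therefore $S^iy\le\delta$ for all $i\le2n$. The first two inequalities in (2.5) now give $\Phi^iy\ge S^iy-\delta$ by induction. ∎

*Proof of Theorem 2.1.* Extend each $y_k$ to $\mathbb R^d$ by repeated odd reflection in the faces of the cube, and reflect the triangulations as well. Reflections preserve the colours, and (2.6) and Lemma 2.3 b) remain valid. For the extended functions, $H_ky(x)=\mathbf E\,y(X(x))$. Let $m_k$ be the least constant such that
$$|y_k(x)-y_k(x')|\le m_k(1+\theta|x-x'|/\ell_k)\qquad\forall x,x'\in\mathbb R^d .$$
Put $t=|x-x'|/\ell_k$, and use the coupling of Lemma 2.3 b) when $t\le3L+2$. By (2.4), (2.6), (2.8) and $L\ge2$,
$$|H_ky_{k-1}(x)-H_ky_{k-1}(x')|\le m_{k-1}\big(\pi(t)+\tfrac12\theta(t+6)\big)\le qm_{k-1}(1+\theta t).$$
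Lemma 2.5 gives $m_k\le qm_{k-1}+CM\ell_k^\alpha$ for $k\ge k_0$. Since $m_{k_0-1}\le2M\ell_{k_0-1}^\alpha$ and $6^\alpha q<1$, we obtain $m_k\le CM\ell_k^\alpha$.

By (2.6) and Lemma 2.5, it follows that $\|y_k-y_{k-1}\|_\infty\le CM\ell_k^\alpha$ for $k\ge k_0$. Summation gives $\|y_{\bar k}-y_k\|_\infty\le CM\ell_k^\alpha$ for $k\ge k_0-1$. If $h\le|x-x'|\le\ell_{k_0-1}$, we take the last $k$ with $\ell_k\ge|x-x'|$ and find
$$|y_{\bar k}(x)-y_{\bar k}(x')|\le CM\ell_k^\alpha\le CM|x-x'|^\alpha .$$
For larger distances the same Hölder bound follows from $\|y_{\bar k}\|_\infty\le CM\ell_{k_0-1}^\alpha$. For smaller distances it follows from piecewise linearity. Thus $[w-u^*]_\alpha\le CM$.

It remains to estimate $M$. The function $\chi=x_1(1-x_1)$ satisfies $S\chi\le\chi-h_j^2/d$. Hence $iS^i1\le\sum_{s<i}S^s1\le d/(4h_j^2)$, and (2.5) and Lemma 2.2 give
$$\|y_k\|_\infty\le\min\{1,d/(4\ell_k^2)\}\,\|y_{k-1}\|_\infty+\mu_k\ell_k^\alpha .$$
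Let $\bar\mu=\max_{k<k_0}\mu_k$. By induction, $\|y_k\|_\infty\le2\bar\mu\ell_k^\alpha$ as long as $\ell_k^2\ge3d$. The later stages add a geometric series, so $\|y_{k_0-1}\|_\infty\le C\bar\mu$. Since $\ell_{k_0-1}>r_0/A$,
$$M\le C\nu^{-\alpha/4}[e]_\alpha+Cr_0^{-\alpha}\bar\mu .$$
This proves (2.3).

For the variable V-cycle, a stage $k<k_0$ with $k\le J$ satisfies $r_0/A<\ell_k\le2^{3(J-k)/2}\sqrt\nu\,h$. If $\sqrt\nu\,h\le r_0^7$, this forces $n_k\ge c\nu r_0^{-4}$. Then $r_0^{-\alpha}\bar\mu\le C\nu^{-\alpha/4}[e]_\alpha$, which proves the last assertion. ∎

**3. Some applications.** From now on $g$ is Lipschitz with $|g|\le1$, and $b\in C^2(\bar\Omega)$ is nonnegative in $\Omega$ and positive on $\partial\Omega$. Let $\bar u$ minimize $F$ over the nonnegative functions in $b+H_0^1(\Omega)$, and let $\Lambda=\{\bar u=0\}$. We call the problem *regular* if $g\ge g_0$ on $\Lambda$ for some $g_0\in(0,1]$, and if for every $x_0\in\partial\Lambda$ there is a unit vector $\mathbf n$ with
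$$\bar u(x)=\tfrac12g(x_0)\big((x-x_0)\cdot\mathbf n\big)_+^2+o(|x-x_0|^2). \tag{3.1}$$
In Caffarelli's terminology [6], the free boundary has no singular points. This is a condition on the continuous problem only.

**3.1. Regular free boundaries.** We first verify (T) all the way down to the mesh size. The proof adapts the classical nondegeneracy and directional monotonicity arguments [6], [15, Chs. 3–4] to the lattice. See [4] for an earlier use of discrete nondegeneracy.

**Lemma 3.1.** *For a regular problem, (T) holds for all small $h$, with $\gamma$ depending only on $d$ and $g_0$, and with $r_0$ independent of $h$.*

*Proof.* By (2.2) and the discrete maximum principle, $u^*$ is uniformly bounded and $u^*\ge\min_{\partial\Omega}b-x_i(1-x_i)/2$ for each $i$. So $u^*$ is bounded away from zero in a fixed strip along $\partial\Omega$. It is standard that $u^*\to\bar u$ in $H^1(\Omega)$, see [9]. By (F3), the convergence is locally uniform.

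We shall use the following observation. Let $x$ be a node with $B(x,R)\subset\Omega$. Suppose that $v\le0$ wherever $u^*=0$, and that $\Delta_hv\ge g_0/4$ on the set $Q$ of nodes in $B(x,R)$ where $u^*>0$. Then
$$v<g_0R^2/(8d)\ \text{ at all nodes of }B(x,R+h)\quad\Longrightarrow\quad v(x)\le0. \tag{3.2}$$
Indeed, $v-g_0|\cdot-x|^2/(8d)$ is discretely subharmonic on $Q$. If it were positive at $x$, it would be positive at a neighbour of $Q$ outside $Q$. That node cannot be a zero of $u^*$, so it lies outside $B(x,R)$, contrary to the hypothesis.

Fix $x_0\in\partial\Lambda$, and let $U$ be the leading term in (3.1). Given a small $\varepsilon>0$, choose $\rho$ so that $\rho\operatorname{Lip}(g)\le\varepsilon$ and, for all small $h$,
$$|u^*-U|\le\varepsilon^2\rho^2,\qquad g_h\ge g_0/2\qquad\text{in }B(x_0,6\rho)\subset\Omega .$$
Apply (F3) to $u^*-U+\varepsilon^2\rho^2$ with $R=\varepsilon\rho$ and $\kappa=2$. It shows that the difference quotients of $u^*-U$ between nodes of $B(x_0,4\rho)$ are bounded by $C\varepsilon\rho$.

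Let $\xi\in h\mathbb Z^d$ satisfy $0<|\xi|\le\rho$ and $\xi\cdot\mathbf n\ge|\xi|/3$. Put $D_\xi v=(v(\cdot+\xi)-v)/|\xi|$. Convexity gives $D_\xi U\ge\frac13g(x_0)((x-x_0)\cdot\mathbf n)_+$, so $U\le5\rho D_\xi U$ in $B(x_0,3\rho)$. In that ball, therefore,
$$v:=u^*-5\rho D_\xi u^*\le C\varepsilon\rho^2 .$$
Where $u^*=0$ we have $v\le0$. Where $u^*>0$ we have $\Delta_hu^*=g_h$, while $\Delta_hu^*\le g_h$ everywhere. At these nodes $\Delta_hv\ge g_h-5\rho D_\xi g_h\ge g_0/2-5\varepsilon$. For small $\varepsilon$, (3.2) with $R=\rho$ gives $v\le0$ in $B(x_0,\rho)$. In particular,
$$u^*(x')\le u^*(x'+\xi)\qquad\text{for all nodes }x'\in B(x_0,\rho). \tag{3.3}$$

Now let $x\in B(x_0,\rho/2)$ be a node with $u^*(x)\le r^2$, where $r\ge h$. Put $R=3r\sqrt{d/g_0}$ and $\tilde x=x-6R\mathbf n$, and assume $9R\le\rho/2$. For every node $x'\in B(\tilde x,3R)$, (3.3) applies with $\xi=x-x'$. Thus $u^*(x')\le r^2<g_0R^2/(8d)$. By (3.2) with $v=u^*$, the solution vanishes at all nodes of $B(\tilde x,r+h)$. Hence $\lambda=g_h\ge g_0/2$ in $B(\tilde x,r)\subset B(x,7R)$. This is the assertion of (T), with $\gamma=\min\{g_0/2,\sqrt{g_0/d}/21\}$.

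Cover $\partial\Lambda$ by finitely many of the balls $B(x_0,\rho/2)$, and call their union $W$. The set $\Lambda\setminus W$ is a compact subset of the interior of $\Lambda$. By uniform convergence and (3.2), $u^*$ vanishes in a fixed neighbourhood of it for small $h$. For nodes in $\Lambda\setminus W$ we can thus take $B=B(x,r)$. Outside $\Lambda\cup W$ we have $u^*>r_0^2$, if $r_0$ and $h$ are small. Finally, if $\operatorname{dist}(x,\partial\Omega)\le r$, we take a ball outside $\Omega$. ∎

Theorem 2.1 and Lemma 3.1 give the main result.

**Theorem 3.1.** *Let the problem be regular. There is $\alpha=\alpha(d,g_0)\in(0,1)$ such that*
$$[w-u^*]_\alpha\le\tfrac12[u-u^*]_\alpha\qquad\forall u\in K \tag{3.4}$$
*holds for all sufficiently small $h$ in each of the following cases:*

*a) the V-cycle, with $\nu$ above a threshold that depends on the data but not on $h$;*

*b) the variable V-cycle, with any fixed $\nu$ above a threshold that depends only on $d$ and $g_0$.*

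*How small $h$ must be depends on the data, and in case b) also on $\nu$.*

Thus the iterates $u^k$ satisfy $\|u^k-u^*\|_\infty\le2^{-k}[u^0-u^*]_\alpha$. For $u^0=I_Jb$, the initial error has a bounded discrete Laplacian, so it is uniformly Lipschitz by odd reflection and (F3). A maximum norm error $\varepsilon$ is then reached in $O(N\log(1/\varepsilon))$ operations.

The inverse inequalities $[v]_\alpha\le Ch^{-d/2}|v|_1$ and $|v|_1\le Ch^{-1}[v]_\alpha$ also give a bound in the energy norm. From any feasible initial guess, (3.4) reduces the $H^1$ error by the factor $\varepsilon$ within
$$O(J+\log(1/\varepsilon))\quad\text{cycles}. \tag{3.5}$$
The corresponding bound of [18] in three dimensions is $O(Jh^{-1}\log(1/\varepsilon))$.

**3.2. Generic data.** We use the following result [8, Theorem 1.1]. Let $\bar u^t$ be a continuous, nondecreasing family of nonnegative solutions of $\Delta\bar u=\mathbf 1_{\{\bar u>0\}}$ in a ball of dimension $d\le4$. Suppose that, for each $t$ and each compact subset of the boundary sphere on which $\bar u^t>0$, there is $c>0$ with $\bar u^{t'}-\bar u^t\ge c(t'-t)$ on that subset for all $t'>t$. Then $\bar u^t$ has no singular points for almost every $t$.

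**Corollary 3.1.** *Let $2\le d\le4$ and $g=1$. There are absolute constants $\nu$ and $\alpha$ with the following property. For every $b$ as above and almost every $t>0$, the variable V-cycle for the boundary data $b+t$ satisfies (3.4) for all sufficiently small $h$.*

*Proof.* Let $\bar u^t$ be the solution for $b+t$, and let $t'>t$. By comparison, $0\le\bar u^{t'}-\bar u^t\le t'-t$. This difference is harmonic in $\{\bar u^t>0\}$ and equals $t'-t$ on $\partial\Omega$. Every component of $\{\bar u^t>0\}$ reaches $\partial\Omega$, because $\bar u^t$ is subharmonic. So the difference is at least $t'-t$ times the harmonic measure of $\partial\Omega$ in $\{\bar u^t>0\}$, which is positive.

Apply the quoted theorem in countably many balls that cover $\Omega$. At points that are not singular, (3.1) holds by [6]. Hence the problem is regular for almost every $t$, and Theorem 3.1 b) applies with $g_0=1$. Any smaller exponent is also admissible in Section 2, so the same $\alpha$ and $\nu$ serve for $d=2,3,4$. ∎

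**3.3. Two examples of slow convergence.** The lower bounds in [14] concern one step and the worst right hand side. The examples below have fixed polynomial data and concern many steps. Let $x_0$ be the centre of $\Omega$. It is a node of every level and the only node of $\mathcal N_1$. We use the fact that a relaxation step $t\phi_j^x$ lowers $F$ by at least $dh_j^{d-2}t^2$.

The first example shows why the unused shares must be passed on to the finer levels.

**Proposition 3.1.** *Modify Algorithm 1 as in [18], so that the sum of the corrections made on level $j$ is bounded below by $-(I_j^\ominus u-I_{j-1}^\ominus u)$. Let $d\ge3$, $g=1$ and $b=1+|x-x_0|^2/(2d)$. This problem is regular, with $\Lambda=\emptyset$. For any numbers of sweeps there is $u^0\in K$, $u^0\ne u^*$, such that*
$$|u^k-u^*|_1\ge c|u^0-u^*|_1\qquad\text{for all }k\le ch^{2-d},$$
*where $c=c(d)>0$.*

*Proof.* Here $u^*=I_Jb$ and $\lambda=0$. Take $u^0=u^*+\varepsilon\phi_J^{x_0}$, so that $F(u^0)-F(u^*)=d\varepsilon^2h^{d-2}$. Since $F$ decreases, all iterates have their minimum at $x_0$ if $\varepsilon>0$ is small. Then $I_j^\ominus u^k(x_0)=u^k(x_0)$ for every $j\ge1$, and only level one can lower the value at $x_0$.

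That level makes at most one nonzero step $t_k$ per cycle, and $\sum_kt_k^2\le C\varepsilon^2h^{d-2}$. Hence
$$(u^k-u^*)(x_0)\ge\varepsilon\big(1-C\sqrt{kh^{d-2}}\big).$$
The claim follows from the discrete Sobolev inequality $|v(x_0)|\le Ch^{1-d/2}|v|_1$. ∎

The same proof applies with closed supports. So the factor $h^{-1}$ in the three-dimensional estimate of [18] is attained even without contact. The second example shows that (3.1) cannot be dropped from Theorem 3.1 a).

**Proposition 3.2.** *Let $d=2$ and $g=1$. With $\zeta=x-x_0$ regarded as a complex number, let $b=|\zeta|^2/4-\operatorname{Re}\zeta^4/8$. Then $\bar u=b$ and $\Lambda=\{x_0\}$. For large $J$ there is $u^0\in K$, $u^0\ne u^*$, such that the V-cycle satisfies*
$$|u^k-u^*|_1\ge\tfrac14|u^0-u^*|_1\qquad\text{for all }k\le cJ^2/\nu .$$
*In view of (3.5), no fixed $\nu$ gives (3.4) for all small $h$.*

*Proof.* We have $b\ge3|\zeta|^2/16$, $\Delta b=1$ and $\Delta_hb=1-h^2/2$. Let $\omega$ solve $-\Delta_h\omega=1$ on $\mathcal N_J\setminus\{x_0\}$ and vanish at $x_0$ and on $\partial\Omega$. Then $0\le\omega\le1/8$. The function $b-h^2\omega/2$ vanishes at $x_0$, where its discrete Laplacian is less than $1$. At the other interior nodes it is positive and has discrete Laplacian $1$. So it equals $u^*$, and $\lambda(x_0)>0$.

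Fix $0\ne\varphi\in C_c^\infty(1/3,2/3)$ and put $v=\varphi(\log|\zeta|/\log h)$. Direct calculation gives
$$c/J\le|v|_1^2\le C/J,\qquad|\Delta v|\le CJ^{-2}|\zeta|^{-2},\qquad|v-I_Jv|_1\le Ch^{1/3}.$$
Take $u^0=u^*+\varepsilon I_Jv$ and put $e^k=u^k-u^*$. For large $J$ we have $a(v,e^0)\ge\frac12|v|_1|e^0|_1$.

If $\varepsilon$ is small, all intermediate iterates are so close to $u^*$ that the derivative of $F$ along each $\phi_j^{x_0}$ is positive. Since $u^0(x_0)=0$, no step is ever made at $x_0$. For any other node $x\in\mathcal N_j$, the function $\phi_j^x$ vanishes at $x_0$, and so
$$|a(v,\phi_j^x)|\le\int_\Omega|\Delta v|\,\phi_j^x\le CJ^{-2}h_j^2|x-x_0|^{-2}.$$
The squares of these numbers, summed over all steps of $k$ cycles, total at most $Ck\nu J^{-3}$. The squares of the step lengths total at most $C|e^0|_1^2$. By the Cauchy–Schwarz inequality,
$$|a(v,e^k-e^0)|\le C\sqrt{k\nu}\,J^{-1}|v|_1|e^0|_1 .$$
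Hence $a(v,e^k)\ge\frac14|v|_1|e^0|_1$ for $k\le cJ^2/\nu$, and the claim follows. ∎
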